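\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[cm]{fullpage}
\usepackage{indentfirst}
\usepackage{enumitem}
\usepackage{float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Err}{\mathcal{E}}
\title{Worst-Case Bias of the Maximal Log-linear Model for\\ Dual System Estimation When Sources Disagree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

When a census is linked to an administrative register, each source classifies people in its own way, and the two classifications of a linked person need not agree. The maximal log-linear model of \cite{heijden2018,heijden2022} uses both classifications to estimate how many people the two sources missed, and Lu \cite{lu} recently reduced its computation to three simple fixed point problems and a closed formula. The model rests on a restriction that the data cannot test: given the category assigned by one source, the chance of appearing in the other source may not depend on that source's own category. If the sources always agree, this restricts nothing. If they often disagree, there is little reason to believe it. How much disagreement can the estimate tolerate, and would another use of the same table tolerate more?

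This document answers both questions exactly for the large-sample bias, meaning the error that remains when counts are replaced by their expected values. The conditions are that:
\begin{itemize}
\item linkage is perfect, and each person enters the two sources independently, with positive probabilities that may depend on both categories and on unrecorded traits;
\item the sources are independent within each cell of the table in which their categories agree;
\item the odds of being missed by the two sources lie in intervals of lengths $\Delta_A$ and $\Delta_B$.
\end{itemize}
Suppose the sources disagree on at most a fraction $\varepsilon$ of the $m$ matched people, and measure bias in units of $m\Delta_A\Delta_B$. The worst-case bias of the maximal model estimate is then
\begin{equation}\label{eq:h}
h(\varepsilon):=\begin{cases}
\varepsilon-4\varepsilon^3/(1+\varepsilon)^2 & 0\leq\varepsilon\leq 1/3,\\
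\frac98\,\varepsilon(1-\varepsilon) & 1/3\leq\varepsilon\leq 1/2,\\
9/32 & 1/2\leq \varepsilon\leq 1.
\end{cases}
\end{equation}
Ignoring the categories has worst-case bias $1/4=h(1/3)$. So the maximal model improves on that guarantee exactly when the disagreement is below one third. The smallest worst-case bias of any function of the table is $\varepsilon(1-\varepsilon)$ for $\varepsilon\leq1/2$, and $1/4$ for larger $\varepsilon$. The maximal model is therefore within a factor $9/8$ of the best possible method at every level of disagreement, without using $\Delta_A$ or $\Delta_B$, and the constant $9/8$ cannot be lowered. A third result keeps only the first condition and gives the sharp bounds on the relative bias when the ratios of inclusion probabilities are bounded.

The total of the table constructed in \cite{lu} has the same form as Schaefer's estimator for stratified fish populations \cite{schaefer}, whose conditions for consistency were studied in \cite{chapman}. Conditions under which a covariate leaves a log-linear population estimate unchanged are given in \cite{heijden2012}, and \cite{gerritse} studies sensitivity by refitting with chosen values of omitted interactions. These works do not give worst-case or minimax bounds of the kind above.

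The closest mathematical work is on two conditional probabilities $X,Y$ of a single event of probability $p$. For $0<p\leq 1/2$, Kravchenko \cite[Theorem 1.2]{kravchenko} proved that the least possible value of $\Cov(X,Y)$ is $p(1-p)-h(p)$, extending the case $p=1/2$ from \cite{arieli,cichomski}. The function $h$, the extremal distributions, and the dual function used below all come from that work. The present problem involves two different random variables with unrestricted means, and the argument of $h$ becomes the disagreement between two partitions. The passage to this setting and the bound over all estimators are the new steps.

The estimate is first rewritten in terms of conditional expectations and tried on a small example. The assumptions and three theorems come next, followed by their proofs. Supporting lemmas are collected at the end.

\section{Maximal Model Estimate for a Heterogeneous Population}\label{sec:model}

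A \emph{population} is a finite set of types $t$. Type $t$ has a real size $N_t>0$, categories $a(t)\in\{1,\dots,n_A\}$ and $b(t)\in\{1,\dots,n_B\}$ that sources $A$ and $B$ would record, and inclusion probabilities $p_A(t),p_B(t)\in(0,1]$. The two inclusions are independent given the type. The population size is $N=\sum_tN_t$. With the indexing of \cite{lu}, the expected count for $(A,B,a,b)=(i,j,k,\ell)$ is
\[
\mu_{i,j,k,\ell}=\sum_{t:\,a(t)=k,\ b(t)=\ell}N_t\,p_A(t)^i\big(1-p_A(t)\big)^{1-i}\,p_B(t)^j\big(1-p_B(t)\big)^{1-j}.
\]
A colon in place of an index denotes summation. A source records no category for a person it misses, so the \emph{observable table} is
\[
\mathbf{D}=\big(\mu_{1,1,k,\ell},\ \mu_{1,0,k,:},\ \mu_{0,1,:,\ell}\big)_{k,\ell},
\]
and the number of matched people is $m=\mu_{1,1,:,:}$. If some categories are also missing at random, the three fixed point problems of \cite{lu} recover $\mathbf D$ under the positivity conditions of Lemma \ref{lem:missing}.

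Theorem 4.1 of \cite{lu} completes the table as follows. It spreads $\mu_{1,0,k,:}$ in proportion to row $k$ of the matched counts, spreads $\mu_{0,1,:,\ell}$ in proportion to column $\ell$, and fills each unobserved cell with the product of these two values divided by the matched count. Adding the four quadrants gives
\begin{equation}\label{eq:Nhat}
\hat N=\sum_{k,\ell}\mu_{1,1,k,\ell}\left(1+\frac{\mu_{1,0,k,:}}{\mu_{1,1,k,:}}\right)\left(1+\frac{\mu_{0,1,:,\ell}}{\mu_{1,1,:,\ell}}\right).
\end{equation}
Here (\ref{eq:Nhat}), summed over nonempty cells, is taken as the definition of the maximal model estimate. Ignoring the categories gives the Lincoln--Petersen estimate
\[
\hat N_{LP}=(m+\mu_{1,0,:,:})(m+\mu_{0,1,:,:})/m.
\]
Both are evaluated at expected counts throughout. Sampling error is not considered.

Let $\PP$ be the distribution of the type of a matched person, and define random variables $f$ and $g$ by
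\[
\PP(t)=\frac{N_t\,p_A(t)\,p_B(t)}{m},\qquad f=\frac1{p_A},\qquad g=\frac1{p_B}.
\]
The odds of being missed by $A$ and by $B$ are $f-1$ and $g-1$. The two factors in parentheses in (\ref{eq:Nhat}) equal $\E[g\mid a=k]$ and $\E[f\mid b=\ell]$, and hence
\begin{equation}\label{eq:three}
N=m\,\E[fg],\qquad \hat N=m\,\E\big[\,\E[g\mid a]\ \E[f\mid b]\,\big],\qquad \hat N_{LP}=m\,\E[f]\,\E[g].
\end{equation}
Knowing $\mathbf D$ is the same as knowing $m$, the law of $(a,b)$, $\E[g\mid a]$ and $\E[f\mid b]$. Conversely, any finite probability space carrying categories $a,b$ and functions $f,g\geq1$ comes from a population with any prescribed $m$, by taking $N_t=m\PP(t)f(t)g(t)$. Examples will be specified in this way, with cells of probability zero discarded.

\section{An Example with Disagreeing Sources}\label{sec:example}

By (\ref{eq:three}), $\hat N=N$ if $f$ is a function of $b$ and $g$ is a function of $a$, as the maximal model intends. One might expect that in other cases $\hat N$ at least removes part of the bias of $\hat N_{LP}$. Table \ref{tab:example} shows that it need not.

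\begin{table}[H]
\centering
\begin{tabular}{cc|ccc|c}
 & & \multicolumn{3}{c|}{$B=1$} & $B=0$\\
 & & $b=1$ & $b=2$ & $b=3$ & \\ \hline
$A=1$ & $a=1$ & 100 & 300 & 0 & 300\\
 & $a=2$ & 0 & 300 & 100 & 100\\ \hline
$A=0$ & & 0 & 300 & 100 & --
\end{tabular}
\caption{The observable table of a population of 2000 people. Those with $a=b$ appear in both sources. Those with $a\neq b$ appear in each source independently with probability $1/2$.}
\label{tab:example}
\end{table}

The sources are independent within every cell, so the two categories account for all of the heterogeneity. Nevertheless,
\[
\hat N_{LP}=\frac{1200^2}{800}=1800,\qquad \hat N=175+787.5+562.5+250=1775.
\]
Using the categories has raised the bias from 200 to 225. Moreover, 200 is the largest bias that $\hat N_{LP}$ can have when $m=800$ and $f,g\in[1,2]$, since then $|\Cov(f,g)|\leq 1/4$.

The sources in this example disagree on half of the matched people. In the New Zealand table of \cite{heijden2022,lu} they disagree on fewer than 4\%. The next section determines what can happen at each level of disagreement.

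\section{Assumptions and Main Results}\label{sec:results}

Fix $m,\Delta_A,\Delta_B>0$ and $\varepsilon\in[0,1]$. Let $\mathcal P$ be the class of populations with $m$ matched people and any numbers of categories that satisfy the following Heterogeneity Assumptions.
\begin{enumerate}[label=H\arabic*]
\item\label{asn:cell} The sources are independent within each agreeing cell: $\mu_{1,1,k,k}\,\mu_{0,0,k,k}=\mu_{1,0,k,k}\,\mu_{0,1,k,k}$ for every $k\leq\min(n_A,n_B)$.
\item\label{asn:spread} The odds of being missed satisfy $\max f-\min f\leq\Delta_A$ and $\max g-\min g\leq\Delta_B$.
\item\label{asn:eps} The disagreement among matched people satisfies $\PP(a\neq b)\leq\varepsilon$.
\end{enumerate}

Assumption \ref{asn:cell} says that $f$ and $g$ are uncorrelated given $a=b=k$. It is the usual assumption of post-stratified dual system estimation, imposed only on people whose stratum is undisputed, and the maximal model implies it. Assumption \ref{asn:spread} sets the scale of the heterogeneity, and \ref{asn:eps} can be read from the table. If $a$ and $b$ are different variables, their labels may be paired in any way for which \ref{asn:cell} holds.

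\begin{theorem}\label{thm:bias}
Over the class $\mathcal P$ defined by \ref{asn:cell}--\ref{asn:eps}, with $h$ as in (\ref{eq:h}),
\[
\max_{\mathcal P}|\hat N-N|=m\Delta_A\Delta_B\,h(\varepsilon),\qquad \max_{\mathcal P}|\hat N_{LP}-N|=\tfrac14\,m\Delta_A\Delta_B .
\]
The first maximum is smaller than the second if $\varepsilon<1/3$, equal to it if $\varepsilon=1/3$, and larger if $\varepsilon>1/3$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_bias}.
\end{proof}

Part of this bias is unavoidable, because populations of different sizes can share an observable table. The next result measures that part exactly.

\begin{theorem}\label{thm:minimax}
Let $\varepsilon_*=\min(\varepsilon,1/2)$. Let $T$ range over all real functions of the observable table, which may depend on $m,\Delta_A,\Delta_B$ and $\varepsilon$. Over the class $\mathcal P$ defined by \ref{asn:cell}--\ref{asn:eps},
\begin{equation}\label{eq:minimax}
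\min_T\ \sup_{\mathcal P}|T(\mathbf D)-N|=m\Delta_A\Delta_B\,\varepsilon_*(1-\varepsilon_*).
\end{equation}
The ratio of the worst-case bias of $\hat N$ to this minimum is $(1+3\varepsilon)/(1+\varepsilon)^2$ for $0<\varepsilon\leq1/3$, and $9/8$ for $\varepsilon\geq1/3$. In particular it never exceeds $\min(1+\varepsilon,\,9/8)$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_minimax}.
\end{proof}

The minimum is attained by the midpoint of the range of sizes compatible with $\mathbf D$. That estimator uses $\Delta_A$ and $\Delta_B$, and no fast algorithm for it is claimed here. Its role is to show how little is lost by using (\ref{eq:Nhat}).

For illustration, the fitted New Zealand table has $m=3{,}763{,}410$, disagreement $0.03854$, and $\hat N=4{,}383{,}575$. Treat its fitted counts as expected counts, assume \ref{asn:cell}, and suppose that everyone's odds of being missed are at most $1/2$ for the census and $1/20$ for the health register. Then the bias of $\hat N$ is at most $3{,}606$ people. Over the whole class with these parameters, no estimator can guarantee less than about $3{,}486$, while the guarantee for $\hat N_{LP}$ is about $23{,}521$.

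Near optimality is not shared by every estimator that uses the categories. The standard alternative to Schaefer's formula is $\mathbf n_B^T\mathbf M^{-1}\mathbf n_A$ \cite{chapman,darroch}, where $\mathbf M=(\mu_{1,1,k,\ell})$ and $\mathbf n_A,\mathbf n_B$ are the category totals of the two sources. Take two categories, with mass $(1+\eta)/4$ on each agreeing cell and $(1-\eta)/4$ on each other cell, and let $f=1+\Delta_A\mathbf 1_{b=1}$ and $g=1+\Delta_B\mathbf 1_{a=1}$. The bias of that estimator is $m\Delta_A\Delta_B(\eta^{-1}-\eta)/4$, which is unbounded as $\eta\to0$. Adding a third category on which the sources always agree places this example in $\mathcal P$ for any $\varepsilon>0$.

Assumption \ref{asn:cell} can fail if both sources make the same classification error. The proof of the upper bound on $|\hat N-N|$ still applies if each agreeing cell is replaced by a subset on which $f$ and $g$ are uncorrelated, and $\varepsilon$ bounds the mass outside these subsets. For instance, if inclusion depends only on a true category, the bound holds with $\varepsilon$ equal to the share of matched people misclassified by at least one source.

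The last result drops \ref{asn:cell}--\ref{asn:eps} and concerns relative bias. For $\rho\geq1$ define
\begin{equation}\label{eq:c}
c(\rho):=\begin{cases}
\frac98\,(1+\sqrt\rho)^{-2} & 1\leq\rho\leq4,\\
z^{-3},\quad\text{where }z\geq2\text{ solves }(z-1)^2(z+2)=\rho, & \rho\geq4.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:relative}
Let $1\leq\Gamma_A\leq\Gamma_B$. Every population of Section \ref{sec:model} with $\max p_A/\min p_A\leq\Gamma_A$ and $\max p_B/\min p_B\leq\Gamma_B$ satisfies
\begin{equation}\label{eq:relative}
1-(\Gamma_A-1)(\Gamma_B-1)\,c(\Gamma_A\Gamma_B)\ \leq\ \frac{\hat N}{N}\ \leq\ 1+\frac{(\Gamma_A-1)(\Gamma_B-1)}{\Gamma_A}\,c\!\left(\frac{\Gamma_B}{\Gamma_A}\right).
\end{equation}
Each bound is attained by a population whose inclusion probabilities are constant within every cell.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof_relative}.
\end{proof}

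For $\hat N_{LP}$, the corresponding sharp statement is Karamata's inequality \cite{karamata}, which is (\ref{eq:relative}) with $(1+\sqrt\rho)^{-2}$ in place of $c(\rho)$. When $\Gamma_A=\Gamma_B=\Gamma\to\infty$, the smallest value of $\hat N_{LP}/N$ is asymptotic to $4/\Gamma$. For $\hat N/N$, the relation $z^3=\Gamma^2+3z-2$ turns the lower bound into $(2\Gamma+3z-3)/z^3$, which is asymptotic to $2/\Gamma$.

\section{Proof of Theorem \ref{thm:bias}}\label{sec:proof_bias}
\begin{proof}
Part 1 reduces the problem to indicator functions, Part 2 proves the upper bound, and Part 3 shows that it is attained.

\noindent\textbf{Part 1.} For random variables $F,G$, write
\[
X=\E[G\mid a],\qquad Y=\E[F\mid b],\qquad \Err(F,G)=\E[FG-XY].
\]
The form $\Err$ is bilinear and vanishes when either argument is constant. By \ref{asn:spread}, $f=\min f+\Delta_AF$ and $g=\min g+\Delta_BG$ for some $F,G$ with values in $[0,1]$. Then (\ref{eq:three}) gives
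\[
N-\hat N=m\Delta_A\Delta_B\,\Err(F,G).
\]
Replace $F$ and $G$ on each agreeing cell by their means on that cell. This does not change $X$ or $Y$, and by \ref{asn:cell} it does not change $\E[FG]$.

It remains to bound $\Err$ over pairs of $[0,1]$-valued functions that are constant on agreeing cells. These functions form a cube, so by bilinearity it is enough to treat $F,G$ with values in $\{0,1\}$. Since $\Err(1-F,G)=-\Err(F,G)$, only an upper bound is needed.

\noindent\textbf{Part 2.} Define
\begin{equation}\label{eq:L}
L_{ij}(x,y;\alpha,\beta):=ij-xy-\alpha(j-x)-\beta(i-y).
\end{equation}
If $\alpha$ is any function of $a$ and $\beta$ is any function of $b$, then $\E[\alpha(G-X)]=\E[\beta(F-Y)]=0$, so
\begin{equation}\label{eq:multiplier}
\Err(F,G)=\E\big[L_{FG}(X,Y;\alpha,\beta)\big].
\end{equation}

Fix $p\in(0,1/2]$, and take the function $\varphi$ and constants $0<c_0\leq c_1$ from Lemma \ref{lem:dual}. Put $\psi(x)=1-\varphi(1-x)$. By that lemma, $0\leq\varphi\leq\psi$, and for all $x,y\in[0,1]$,
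\begin{equation}\label{eq:phi_bounds}
L_{00}\leq c_0,\quad L_{11}\leq c_1,\quad L_{01}\leq0,\quad L_{10}\leq0\qquad\text{when }(\alpha,\beta)=(\varphi(x),\varphi(y)).
\end{equation}
Expanding (\ref{eq:L}) shows that $L_{ij}(x,y;\alpha,\beta)=L_{1-i,1-j}(1-x,1-y;1-\alpha,1-\beta)$. Therefore
\begin{equation}\label{eq:psi_bounds}
L_{11}\leq c_0,\quad L_{00}\leq c_1\qquad\text{when }(\alpha,\beta)=(\psi(x),\psi(y)).
\end{equation}

The idea is to let each agreeing cell decide which of the two multipliers is used for its row and its column. Call a label $k$ \emph{high} if the cell $(k,k)$ is nonempty and $F=G=1$ on it. Set
\[
\alpha=\begin{cases}\psi(X)&\text{if }a\text{ is high},\\ \varphi(X)&\text{otherwise},\end{cases}
\qquad
\beta=\begin{cases}\psi(Y)&\text{if }b\text{ is high},\\ \varphi(Y)&\text{otherwise}.\end{cases}
\]
These are functions of $a$ and of $b$ respectively, so (\ref{eq:multiplier}) applies.

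On an agreeing cell the integrand of (\ref{eq:multiplier}) is at most $c_0$. For a high label this is (\ref{eq:psi_bounds}). For any other label $(F,G)\neq(1,1)$, and it follows from (\ref{eq:phi_bounds}).

On every other type the integrand is at most $c_1$:
\begin{itemize}
\item $L_{11}$ is nonincreasing in $\alpha$ and $\beta$, so it is at most its value at $(\varphi(X),\varphi(Y))$, which is at most $c_1$ by (\ref{eq:phi_bounds}).
\item $L_{00}$ is nondecreasing in $\alpha$ and $\beta$, so it is at most its value at $(\psi(X),\psi(Y))$, which is at most $c_1$ by (\ref{eq:psi_bounds}).
\item $L_{01}=-XY-\alpha(1-X)+\beta Y\leq Y\psi(Y)=L_{00}(0,Y;\psi(0),\psi(Y))\leq c_1$. The case of $L_{10}$ is symmetric.
\end{itemize}
Taking expectations and using \ref{asn:eps},
\[
\Err(F,G)\leq c_0+(c_1-c_0)\,\varepsilon .
\]
For $0<\varepsilon\leq1/2$, choose $p=\varepsilon$. The right side is then $h(\varepsilon)$ by Lemma \ref{lem:dual}. For $\varepsilon>1/2$, choose $p=1/2$, for which $c_0=c_1=9/32$. For $\varepsilon=0$, let $p\to0$, so that $c_0\to0$.

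\noindent\textbf{Part 3.} For each $p\in(0,1/2]$ there is a probability space with one type in each nonempty cell such that
\begin{equation}\label{eq:extremal}
\PP(a\neq b)=p,\qquad \Err(\mathbf 1_{a\neq b},\mathbf 1_{a\neq b})=h(p).
\end{equation}
The spaces are extremal distributions from \cite{kravchenko}, labelled so that the event being predicted is disagreement. Take $F=G=\mathbf 1_{a\neq b}$.
\begin{itemize}
\item For $p\leq1/3$, give the cells $(1,1),(1,2),(2,2)$ the masses $(1-p)/2,\ p,\ (1-p)/2$. Then $X=Y=2p/(1+p)$ on the cell $(1,2)$, and $XY=0$ elsewhere. Hence $\Err(F,G)=p-4p^3/(1+p)^2$.
\item For $1/3<p\leq1/2$, put $\kappa=3p/2$ and give the cells $(1,1),(1,2),(2,2),(2,3)$ the masses
\[
(1-p)(1-\kappa),\qquad (1-p)\kappa,\qquad p(\tfrac32-\kappa),\qquad p(\kappa-\tfrac12).
\]
The middle two both equal $\frac32p(1-p)$, and $\PP(a\neq b)=\kappa-p/2=p$. On the two rows $X$ equals $\kappa$ and $\kappa-\frac12$. On the three columns $Y$ equals $0$, $\frac12$ and $1$. Hence
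\[
\E[XY]=\tfrac34p(1-p)(2\kappa-\tfrac12)+p(\kappa-\tfrac12)^2=\tfrac18p(9p-1),
\]
and $\Err(F,G)=\frac98p(1-p)$.
\end{itemize}
With $p=\min(\varepsilon,1/2)$, $f=1+\Delta_AF$ and $g=1+\Delta_BG$, these populations belong to $\mathcal P$ and attain the bound. For $\varepsilon=0$ the bound is zero and needs no example.

Finally, $N-\hat N_{LP}=m\Delta_A\Delta_B\Cov(F,G)$. A variable in $[0,1]$ has variance at most $1/4$, so $|\Cov(F,G)|\leq1/4$, which is Gr\"uss's inequality. For equality, take two blocks of equal mass on disjoint sets of labels, with $F=G=0$ on one and $F=G=1$ on the other. Each block can be given any desired disagreement. The comparison in the theorem follows because $h(1/3)=1/4$ and $h$ is strictly increasing on $[0,1/2]$.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}\label{sec:proof_minimax}
\begin{proof}
Write $p=\varepsilon_*$ and $d_*=2m\Delta_A\Delta_B\,p(1-p)$. Part 1 finds two populations in $\mathcal P$ with the same observable table whose sizes differ by $d_*$. Part 2 shows that no such pair differs by more.

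\noindent\textbf{Part 1.} Give the cells $(1,1)$ and $(2,2)$ mass $(1-p)/2$ each, and the cells $(1,2)$ and $(2,1)$ mass $p/2$ each. The variable $Z=\mathbf 1_{a\neq b}-p$ satisfies $\E[Z\mid a]=\E[Z\mid b]=0$. Let
\[
f=1+\Delta_A(1+Z),\qquad g^{\pm}=1+\Delta_B(1\pm Z).
\]
The populations given by $(f,g^+)$ and $(f,g^-)$ belong to $\mathcal P$ and have the same observable table. Their sizes differ by $2m\Delta_A\Delta_B\E[Z^2]=d_*$. Every $T$ therefore errs by at least $d_*/2$ on one of them.

\noindent\textbf{Part 2.} Take two populations in $\mathcal P$ with the same observable table, with sizes $N,N'$ and functions $(f,g)$, $(f',g')$. By \ref{asn:cell}, averaging these functions within agreeing cells changes neither the table nor the sizes. It also preserves \ref{asn:spread}, so assume it has been done.

The law of $(a,b)$ is the same for both populations. They can therefore be placed on one finite probability space, by drawing the two types independently given $(a,b)$. On this space
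\[
\E[f\mid b]=\E[f'\mid b],\qquad \E[g\mid a]=\E[g'\mid a].
\]
In particular the means agree, so $N-N'=m\big(\Cov(f,g)-\Cov(f',g')\big)$.

By \ref{asn:spread}, there are $F,F',G,G'$ with values in $[-1,1]$ such that $f,f',g,g'$ differ from $\frac{\Delta_A}2F$, $\frac{\Delta_A}2F'$, $\frac{\Delta_B}2G$, $\frac{\Delta_B}2G'$ by constants. The four constants may all be different. Put
\[
u=\frac{F-F'}2,\qquad s=\frac{F+F'}2,\qquad v=\frac{G-G'}2,\qquad w=\frac{G+G'}2.
\]
Then $|u|+|s|\leq1$ and $|v|+|w|\leq1$. All four variables are constant on agreeing cells, and $\E[u\mid b]$ and $\E[v\mid a]$ are constants. Expanding the covariances gives
\[
N-N'=\tfrac12\,m\Delta_A\Delta_B\,K,\qquad K:=\Cov(u,w)+\Cov(v,s).
\]
Lemma \ref{lem:two} provides a $\theta\in[0,1]$ with
\[
|K|\leq\min\{1-\theta^2,\ 2(1+\theta)\varepsilon\}.
\]
If $\theta\geq1-2p$, the first term is at most $4p(1-p)$. If $\theta<1-2p$, then $p<1/2$, so $\varepsilon=p$ and the second term is at most $4p(1-p)$. In both cases $|N-N'|\leq d_*$.

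Now let $T(\mathbf D)$ be the midpoint of the infimum and supremum of $N$ over populations in $\mathcal P$ with table $\mathbf D$. Its error is at most $d_*/2$, which proves (\ref{eq:minimax}).

For $\varepsilon\leq1/3$, the stated ratio follows from $h(\varepsilon)=\varepsilon(1-\varepsilon)(1+3\varepsilon)/(1+\varepsilon)^2$. Its two upper bounds follow from $1+3\varepsilon\leq(1+\varepsilon)^3$ and $9(1+\varepsilon)^2-8(1+3\varepsilon)=(1-3\varepsilon)^2$. For $\varepsilon\geq1/3$ the ratio is $9/8$ by (\ref{eq:h}).
\end{proof}

\section{Proof of Theorem \ref{thm:relative}}\label{sec:proof_relative}
\begin{proof}
If $\Gamma_A=1$, then $f$ is constant and $\hat N=N$. Assume $\Gamma_A>1$. Multiplying $f$ or $g$ by a constant does not change $\hat N/N$, so take
\[
f=1+(\Gamma_A-1)F,\qquad g=1+(\Gamma_B-1)G,\qquad 0\leq F,G\leq1.
\]
Then
\begin{align}
1-\frac{\hat N}N&=(\Gamma_A-1)(\Gamma_B-1)\frac{\Err(F,G)}{\E[fg]},\label{eq:rel_identity}\\
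fg&=(1-F)(1-G)+\Gamma_AF(1-G)+\Gamma_B(1-F)G+\Gamma_A\Gamma_BFG,\label{eq:fg}
\end{align}
and all four terms of (\ref{eq:fg}) are nonnegative.

The expression (\ref{eq:L}) is affine in each of $i$ and $j$, so its values for $(i,j)\in[0,1]^2$ interpolate its four corner values. Using (\ref{eq:multiplier}) with $\alpha=\varphi(X)$ and $\beta=\varphi(Y)$, together with (\ref{eq:phi_bounds}), gives for every $p\in(0,1/2]$
\begin{equation}\label{eq:corner}
\Err(F,G)\leq\E\big[c_0(1-F)(1-G)+c_1FG\big].
\end{equation}
None of \ref{asn:cell}--\ref{asn:eps} is used in this step.

For the lower bound, use Lemma \ref{lem:dual} to choose $p$ with $c_1/c_0=\Gamma_A\Gamma_B$, so that $c_0=c(\Gamma_A\Gamma_B)$. Comparing (\ref{eq:corner}) with (\ref{eq:fg}) gives $\Err(F,G)\leq c_0\E[fg]$. Equality holds on the space (\ref{eq:extremal}) with $F=G=\mathbf 1_{a\neq b}$, where both sides equal $c_0(1-p)+c_1p=h(p)$.

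For the upper bound, choose $p$ with $c_1/c_0=\Gamma_B/\Gamma_A$, and apply (\ref{eq:corner}) to $(1-F,G)$:
\[
-\Err(F,G)\leq\E\big[c_0F(1-G)+c_1(1-F)G\big]\leq\frac{c_0}{\Gamma_A}\E[fg].
\]
Equality holds on the space (\ref{eq:extremal}) with $1-F=G=\mathbf 1_{a\neq b}$. Substituting the two bounds into (\ref{eq:rel_identity}) completes the proof.
\end{proof}

\section{Supporting Results}

For $p\leq1/3$, the function $\varphi$ in the first lemma is, up to an additive constant, the dual solution in \cite[Section 3.1.2]{kravchenko}. For larger $p$ it corresponds to the Hilbert space argument of \cite{arieli,cichomski,kravchenko}. Properties (i) and (ii) are what the single-event problem requires, and their proofs are included for completeness. Properties (iii) and (iv) are the additional ones needed here.

\begin{lemma}\label{lem:dual}
For $p\in(0,1/2]$, let $r=2p/(1+p)$ and
\[
(c_0,c_1)=\begin{cases}\big(r^3,\ 1-3r^2+2r^3\big)&p\leq1/3,\\[2pt] \big(\frac98p^2,\ \frac98(1-p)^2\big)&p\geq1/3.\end{cases}
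\]
Then $0<c_0\leq c_1$ and $c_0(1-p)+c_1p=h(p)$. The ratio $c_1/c_0$ takes every value in $[1,\infty)$, and $c_0=c(c_1/c_0)$ with $c$ as in (\ref{eq:c}). Furthermore, there is a function $\varphi:[0,1]\to[0,1]$ such that for all $x,y\in[0,1]$:
\begin{enumerate}[label=(\roman*)]
\item $x\varphi(x)+y\varphi(y)-xy\leq c_0$;
\item $1-xy-(1-x)\varphi(x)-(1-y)\varphi(y)\leq c_1$;
\item $y\varphi(y)-(1-x)\varphi(x)-xy\leq0$;
\item $\varphi(x)+\varphi(1-x)\leq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The two definitions of $(c_0,c_1)$ agree at $p=1/3$.

\noindent\textbf{Case $p\geq1/3$.} Here $c_0(1-p)+c_1p=\frac98p(1-p)$. The ratio $\rho=c_1/c_0=(1-p)^2/p^2$ covers $[1,4]$, and $p=(1+\sqrt\rho)^{-1}$ gives $c_0=c(\rho)$.

Let $\kappa=3p/2\in[\frac12,\frac34]$ and $\varphi(x)=\kappa-x/2$. Then $\varphi$ has values in $[0,1]$, and (iv) reads $2\kappa-\frac12\leq1$. With $S=x+y$, the left sides of (i) and (ii) are
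\[
\kappa S-\tfrac12S^2\leq\tfrac12\kappa^2=c_0,\qquad
1-2\kappa+(\kappa+\tfrac12)S-\tfrac12S^2\leq\tfrac12(\tfrac32-\kappa)^2=c_1 .
\]
The left side of (iii) is $\kappa S-\frac12S^2-\kappa+\frac12x$. If $S\leq1$, then $x\leq S$ bounds it by $-\frac12(1-S)(2\kappa-S)\leq0$. If $S\geq1$, then $x\leq1$ bounds it by $-\frac12(S-1)(S+1-2\kappa)\leq0$.

\noindent\textbf{Case $p\leq1/3$.} Here $0<r\leq1/2$. Since $r(1+p)=2p$,
\[
c_0(1-p)+c_1p=p+r^3(1+p)-3pr^2=p(1-r^2)=h(p).
\]
With $z=1/r\geq2$, the ratio $c_1/c_0=(z-1)^2(z+2)$ increases through $[4,\infty)$, and $c_0=z^{-3}$.

Let $\kappa=\sqrt{2r^3}\leq1/2$ and
\[
\varphi(x)=\begin{cases}\kappa-x/2&x\leq\kappa,\\ r^3/x&x\geq\kappa.\end{cases}
\]
This function decreases from $\kappa$ to $c_0$, which gives (iv). Also
\begin{equation}\label{eq:xphi}
x\varphi(x)=c_0-\tfrac12(\kappa-x)_+^2 .
\end{equation}
By (\ref{eq:xphi}), replacing $x$ and $y$ by $\min(x,\kappa)$ and $\min(y,\kappa)$ cannot decrease the left side of (i). On $[0,\kappa]^2$ that side equals $\kappa S-\frac12S^2\leq c_0$, with $S=x+y$. This proves (i). For (iii), note that $y\varphi(y)\leq\min(y,c_0)$ and $\varphi\geq c_0$, so
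\[
y\varphi(y)\leq xy+(1-x)c_0\leq xy+(1-x)\varphi(x).
\]

By (\ref{eq:xphi}), property (ii) is equivalent to
\[
W(x,y):=\varphi(x)+\varphi(y)+\tfrac12(\kappa-x)_+^2+\tfrac12(\kappa-y)_+^2+xy\ \geq\ 3r^2 .
\]
If $x,y\geq\kappa$, then $W=r^3/x+r^3/y+xy\geq3r^2$ by the inequality of arithmetic and geometric means. Otherwise assume by symmetry that $x<\kappa$, where $\partial W/\partial x=x+y-\kappa-\frac12$.
\begin{itemize}
\item If $y\leq1/2$, raising $x$ to $\kappa$ does not increase $W$. If also $y<\kappa$, then $y$ can next be raised to $\kappa$ in the same way, because $\kappa\leq1/2$. This returns to the case $x,y\geq\kappa$.
\item If $y=\frac12+d$ with $0<d\leq\frac12$, then
\[
W=\kappa+xd+\tfrac12(\kappa-x)^2+\frac{\kappa^2}{1+2d}.
\]
Using $2\kappa\leq1$, completing the square, and then using $(1-d)(1+2d)\geq1$,
\[
xd+\tfrac12(\kappa-x)^2\ \geq\ 2\kappa xd+\tfrac12(\kappa-x)^2\ \geq\ 2\kappa^2d(1-d)\ \geq\ \frac{2\kappa^2d}{1+2d}.
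\]
Hence $W\geq\frac\kappa2+\frac\kappa2+\kappa^2\geq3(\kappa^4/4)^{1/3}=3r^2$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:two}
Let $u,s,v,w$ be random variables on a finite probability space with categories $a,b$. Suppose they are constant on each agreeing cell, that $|u|+|s|\leq1$ and $|v|+|w|\leq1$, and that $\E[u\mid b]=\bar u$ and $\E[v\mid a]=\bar v$ are constants. With $\theta=\max(|\bar u|,|\bar v|)$, the quantity $K=\Cov(u,w)+\Cov(v,s)$ satisfies
\[
|K|\leq1-\theta^2\qquad\text{and}\qquad|K|\leq2(1+\theta)\,\PP(a\neq b).
\]
\end{lemma}
\begin{proof}
Let $Z$ and $Z'$ have values in $[-1,1]$, and put $\zeta=\E[Z]$. By convexity $|Z-\zeta|\leq1-\zeta Z$, so $|\Cov(Z,Z')|\leq\E|Z-\zeta|\leq1-\zeta^2$. Apply this to both terms of
\[
2K=\Cov(s+u,w+v)-\Cov(s-u,w-v).
\]
The result is
\[
2|K|\leq2-(\E[s]+\bar u)^2-(\E[s]-\bar u)^2\leq2-2\bar u^2 .
\]
Using the second argument of each covariance gives the same bound with $\bar v$. This proves the first inequality.

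For the second, note that changing the signs of both $u$ and $w$, or of both $v$ and $s$, preserves the hypotheses and $K$. So assume $\bar u,\bar v\geq0$. Changing the signs of both $s$ and $w$ preserves the hypotheses and negates $K$, so it is enough to bound $K$ from above.

For each label $k$, let $u_k$ and $v_k$ be the values of $u$ and $v$ on the cell $(k,k)$, or zero if there is no type in that cell. Define
\[
\tau_k=\begin{cases}1-\bar v&\text{if }u_k>\bar u,\\-1&\text{otherwise},\end{cases}
\qquad
\sigma_k=\begin{cases}1-\bar u&\text{if }v_k>\bar v,\\-1&\text{otherwise}.\end{cases}
\]
Since $u-\bar u$ has mean zero given $b$, and $v-\bar v$ has mean zero given $a$,
\[
K=\E[R],\qquad R:=(u-\bar u)(w-\tau_b)+(v-\bar v)(s-\sigma_a).
\]
It remains to show that $R\leq0$ on agreeing cells and $R\leq2(1+\theta)$ everywhere.

On an agreeing cell there are four cases.
\begin{itemize}
\item If $u\leq\bar u$ and $v\leq\bar v$, then $R=(u-\bar u)(w+1)+(v-\bar v)(s+1)\leq0$.
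\item If $u>\bar u$ and $v>\bar v$, then $w\leq1-v<\tau_b$ and $s\leq1-u<\sigma_a$, so $R\leq0$.
\item If $u>\bar u$ and $v\leq\bar v$, then $w-\tau_b\leq\bar v-v$ and $s-\sigma_a=s+1\geq u$. Hence
\[
R\leq(u-\bar u)(\bar v-v)-(\bar v-v)u=-\bar u(\bar v-v)\leq0.
\]
\item If $u\leq\bar u$ and $v>\bar v$, the symmetric argument gives $R\leq-\bar v(\bar u-u)\leq0$.
\end{itemize}

For the general bound, fix any $\tau\in[-1,1-\bar v]$ and $\sigma\in[-1,1-\bar u]$ in place of $\tau_b$ and $\sigma_a$. Then $R$ is affine in $(u,s)$ for fixed $(v,w)$, and affine in $(v,w)$ for fixed $(u,s)$. Its maximum is therefore attained when each pair is one of $(\pm1,0)$ and $(0,\pm1)$.
\begin{itemize}
\item If $s=w=0$, then $R=(\bar u-u)\tau+(\bar v-v)\sigma\leq2+\bar u+\bar v$.
\item If $u=v=0$, then $R=\bar u(\tau-w)+\bar v(\sigma-s)\leq2\bar u+2\bar v$.
\item If $s=v=0$, then $R=(u-\bar u)(w-\tau)+\bar v\sigma$. For $u=1$ this is at most $2+\bar v$. For $u=-1$ it is at most $(1+\bar u)(2-\bar v)+\bar v\leq2(1+\bar u)$.
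\item If $u=w=0$, the symmetric argument gives the bounds $2+\bar u$ and $2(1+\bar v)$.
\end{itemize}
Since $\theta\leq1$, each of these bounds is at most $2(1+\theta)$.
\end{proof}

The last lemma is a standard consequence of missingness at random, recorded to connect the observable table with the algorithm of \cite{lu}. In that paper's notation, a record with code $\mathbf u$ is known only to belong to a set $CD(\mathbf u)$ of cells. The lemma applies separately to the matched cells, to the row totals of people seen only in $A$, and to the column totals of people seen only in $B$. The map in its statement is then $DIST_{match}$, $DIST_{B=0}$ or $DIST_{A=0}$.

\begin{lemma}\label{lem:missing}
Let $(\mu_{\mathbf v})$ be positive expected counts. Suppose a person in cell $\mathbf v$ receives only codes $\mathbf u$ with $\mathbf v\in CD(\mathbf u)$, and receives each with a probability $q_{\mathbf u}$ that is the same for all $\mathbf v\in CD(\mathbf u)$. Suppose also that every $\mathbf v$ has a code with $CD(\mathbf u)=\{\mathbf v\}$ and $q_{\mathbf u}>0$. Let $x_{\mathbf u}=q_{\mathbf u}\sum_{\mathbf w\in CD(\mathbf u)}\mu_{\mathbf w}$ be the expected recorded counts. Then $(\mu_{\mathbf v})$ is the only positive fixed point of
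\[
z_{\mathbf v}\ \longmapsto\ \sum_{\mathbf u:\,\mathbf v\in CD(\mathbf u)}\frac{x_{\mathbf u}z_{\mathbf v}}{\sum_{\mathbf w\in CD(\mathbf u)}z_{\mathbf w}}.
\]
\end{lemma}
\begin{proof}
The map sends $\mu_{\mathbf v}$ to $\mu_{\mathbf v}\sum_{\mathbf u:\,\mathbf v\in CD(\mathbf u)}q_{\mathbf u}=\mu_{\mathbf v}$. Its positive fixed points are exactly the stationary points of
\[
\sum_{\mathbf u}x_{\mathbf u}\log\sum_{\mathbf w\in CD(\mathbf u)}z_{\mathbf w}\ -\ \sum_{\mathbf v}z_{\mathbf v}
\]
on the positive orthant. The singleton codes make this function strictly concave, so it has at most one stationary point.
\end{proof}

\end{document}
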